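\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,tikz}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\sX}{\mathsf X}
\newcommand{\sY}{\mathsf Y}
\newcommand{\sZ}{\mathsf Z}
\newcommand{\sU}{\mathsf U}

\title{Maximum divergence of toric homogeneous Markov chains from homogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditional tests of the homogeneity of a Markov chain on $S$ states
really test a larger hypothesis, the toric homogeneous Markov chain model,
which has $S-1$ more parameters. We ask how much better the larger model
can fit paths of length $T$. For one path the likelihood ratio is, up to
factors depending only on $S$, equal to $T$ divided by the number of visits
to the final state. For many paths the largest gain in log likelihood per
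path is $(2S-2)\log T-(2S-3)\log\log T+O(1)$ if $S\le4$.
For general $S$ the coefficient of $\log T$ grows quadratically: it lies
between $S^2/16$ and $(S+1)^2/4$. Its exact value for $S\ge5$ is left open,
but for persistent chains the first formula gives the maximum divergence
for every $S$. No mixing or positivity assumption is made.
\end{abstract}

\section{Introduction}

Suppose that $N$ independent paths $\omega=(s_1,\dots,s_T)$, $T\ge3$, are
observed on $S\ge2$ states. The homogeneous Markov chain model is
\[
H_0:\quad q(\omega)=\pi_{s_1}Q_{s_1s_2}\cdots Q_{s_{T-1}s_T},
\]
with $Q$ a stochastic matrix. This family is curved. In order to use
Markov bases, Takemura and Hara \cite{TH} replaced it by its envelope
exponential family \cite{KS}, the toric homogeneous Markov chain (THMC) model
\[
\bar H_0:\quad p(\omega)\propto
\gamma_{s_1}\beta_{s_1s_2}\cdots\beta_{s_{T-1}s_T},
\]
in which the row sums of $\beta$ are free and are interpreted as birth
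rates. Their test cannot detect a departure from $H_0$ that stays inside
$\bar H_0$. How large can such a departure be? We measure it by
\[
\Delta(S,T)=\sup_{p\in\bar H_0}\ \inf_{q\in H_0}D(p\|q),
\]
where $D$ is the Kullback--Leibler divergence. This is also the largest
log likelihood ratio per path between the two models that data can produce.

It is known that the models differ. Pistone and Rogantin \cite{PR}
characterize the toric chains that are homogeneous, and Gasbarra et al.\
\cite{G} compare the toric and the classical maximum likelihood problems.
It is also known that they agree asymptotically at each fixed positive
$\beta$: normalizing $\beta$ by its Perron vector changes $\log p(\omega)$
by a term bounded in $T$ (Nagaoka \cite{N}, Hayashi and Watanabe \cite{HW}).
That term is unbounded in $\beta$, however, and so it gives no bound on
$\Delta$. Maximum divergence from a model has been studied with $p$ ranging
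over the whole simplex (Ay \cite{Ay}, Alexandr and Ho\c sten \cite{AH}).
For $H_0$ that maximum is linear in $T$, as the point mass at
$11221122\dots$ shows. We know of no earlier sublinear bound on $\Delta$.

We show that $\Delta(S,T)$ has the order $S^2\log T$ for large $T$,
although only $S-1$ parameters separate the models. We find it up to a
bounded term for $S\le4$, and for every $S$ when $p$ is restricted to
persistent chains. For a single path we determine the log likelihood
ratio up to a bounded term, and it never exceeds $\log T+O(1)$.

Section \ref{sec:prelim} interprets $\Delta$ and collects three lemmas.
Section \ref{sec:one} treats one path and Section \ref{sec:many} treats
many. A small data set is worked out in Section \ref{sec:example}, and
Section \ref{sec:discussion} describes what remains open.

\section{Divergence between the two models}
\label{sec:prelim}

\subsection{The maximum divergence and its interpretation}

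Both models are taken to be closed, so $\bar H_0$ includes all limits of
distributions with positive parameters. Throughout, $c$ and $C$ are
positive constants that depend only on $S$ and may change from line to
line. The constants implied by $O(\cdot)$ and $\asymp$ also depend only on
$S$. The likelihood ratio is
\[
\Lambda(\omega_1,\dots,\omega_N)=
\frac{\max_{p\in\bar H_0}\prod_k p(\omega_k)}
     {\max_{q\in H_0}\prod_k q(\omega_k)}.
\]

\begin{proposition}
The supremum of $N^{-1}\log\Lambda$ over all $N$ and all data sets is
$\Delta(S,T)$.
\end{proposition}

\begin{proof}
If $f$ is the empirical distribution, then
$N^{-1}\log\Lambda=D(f\|H_0)-D(f\|\bar H_0)$, where the divergence from a
model is the minimum over its members. A closed exponential family on a
finite set contains a unique $p^*$ with the same expected sufficient
statistic as $f$, and $D(f\|q)=D(f\|p^*)+D(p^*\|q)$ for all its members
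$q$ \cite{CM}. Hence $N^{-1}\log\Lambda=D(p^*\|H_0)\le\Delta$.
Conversely, let $f\to p\in\bar H_0$ through empirical distributions with
the same support as $p$. Then $D(f\|\bar H_0)\to0$, while
$\liminf D(f\|H_0)\ge D(p\|H_0)$ by lower semicontinuity and compactness.
\end{proof}

\subsection{Bridges and a scaling of the weights}

Put $n=T-1$. For a matrix $B$ and a walk $\sigma$, let $B(\sigma)$ be the
product of the entries of $B$ along $\sigma$. The length of a walk is its
number of steps. Loops count as simple cycles, and we use the same letter
for a simple cycle and its set of states.

For nonnegative $\beta$ with $\beta^n(a,b)>0$, the \emph{bridge} from $a$
to $b$ is the distribution $\beta(\omega)/\beta^n(a,b)$ on the paths with
$s_1=a$ and $s_T=b$. It belongs to $\bar H_0$: concentrate $\gamma$ at $a$,
replace $\beta_{ij}$ by $\beta_{ij}h_j/h_i$, and let $h_j/h_b\to0$ for
$j\ne b$.

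We call a positive matrix $\beta$ \emph{persistent} if
\begin{equation}\label{eq:persistent}
\beta(\Gamma)\le\prod_{i\in\Gamma}\beta_{ii}
\quad\text{for every simple cycle }\Gamma .
\end{equation}
The condition does not involve the birth rates and is unaffected by the
above change by $h$. It holds, for example, if staying is the most likely
transition from each state. A THMC is persistent if it is a limit of THMCs
with persistent matrices.

The next lemma is our substitute for the Perron normalization. Its second
assertion is modelled on the cycle cover property of max-balanced matrices,
due to Schneider and Schneider \cite{SS}.

\begin{lemma}\label{lem:scale}
Let $\beta$ be positive and $\varepsilon>0$. There are positive $h_i$ and
$\alpha_i$ such that
\[
P_{ij}=\frac{\beta_{ij}h_j}{\alpha_ih_i},\qquad
R_{ij}=\max(P_{ij}-\varepsilon,0)
\]
have the following properties.
\begin{enumerate}
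\item[(i)] $R$ is stochastic.
\item[(ii)] If $R_{ij}>0$, then $ij$ lies on a simple cycle whose edges
$kl$ all satisfy $P_{kl}\ge\varepsilon$ and $\alpha_k\ge\alpha_i$.
In particular $\alpha_j\ge\alpha_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
For given $h$, condition (i) determines $\alpha$ uniquely and continuously,
and only the ratios of the $h_i$ matter. Since $P_{ij}\le1+\varepsilon$,
we have $h_j/h_i\le(1+\varepsilon)\alpha_i/\beta_{ij}$. So the sublevel sets
of $\max_i\alpha_i$ in $\{h_1=1\}$ are compact, and we can choose $h$ for
which the decreasing rearrangement of $\alpha$ is lexicographically smallest.

Let $R_{ij}>0$. Let $W\ni j$ be the set of states reachable from $j$ along
edges $kl$ with $P_{kl}\ge\varepsilon$ and $\alpha_k\ge\alpha_i$.
If $i\in W$, then (ii) holds. Otherwise multiply $h$ on $W$ by a factor
slightly less than one. This raises $\beta_{kl}h_l/h_k$ on the edges leaving
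$W$, lowers it on the edges entering $W$, and changes nothing else.
If $k\in W$ and $\alpha_k\ge\alpha_i$, the affected entries of row $k$ of
$P$ are below $\varepsilon$, so $\alpha_k$ is unchanged. If $k\notin W$,
then $\alpha_k$ does not increase, and $\alpha_i$ strictly decreases.
All values that were below the old $\alpha_i$ remain below it.
This contradicts the choice of $h$.
\end{proof}

\subsection{Some properties of walks}

\begin{lemma}\label{lem:return}
Let $R$ be a stochastic matrix on at most $S$ states. From any state one
can reach, along positive entries of $R$, a simple cycle $\Gamma$ of some
length $d$ such that $R(\Gamma)\ge c$ and $R^{dk}(u,u)\ge c$ for all
$u\in\Gamma$ and $k\ge0$.
\end{lemma}

\begin{proof}
Let $\mu$ be the stationary distribution of a reachable recurrent class.
The flow $\mu_iR_{ij}$ has total mass one and is a sum of at most $S^2$
weighted simple cycles. One of them, $\Gamma$, has weight at least
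$\eta=S^{-3}$. Then $R_{ij}\ge\eta$ on its edges and $\mu_u\ge\eta$ at its
states.

Fix $u\in\Gamma$. The expected number of visits to $u$ up to time $m$ is
largest when the chain starts at $u$, so
$\sum_{k=0}^mR^k(u,u)\ge(m+1)\eta$. Hence the set
$A=\{0,1\}\cup\{k:R^k(u,u)\ge\eta/2\}$ satisfies
\[
|A\cap[1,m]|\ge\max(1,m\eta/2-1)\ge m\eta/4\qquad(m\ge1).
\]
By Mann's theorem \cite{Mann}, if $0\in A$ and $|A\cap[1,m]|\ge\rho m$ for
all $m\ge1$, then every nonnegative integer is a sum of
$\lceil1/\rho\rceil$ elements of $A$. Now $R^k(u,u)$ is supermultiplicative
in $k$, and $R^{dk}(u,u)\ge(\eta/2)^d$ for $k\in A$. Thus
$R^{dk}(u,u)\ge(\eta/2)^{4dS^3}$ for all $k$.
\end{proof}

The last lemma is the cycle removal argument of max-plus algebra
(Hartmann and Arguelles \cite{HA}; see also \cite{MNS}).

\begin{lemma}\label{lem:delete}
Let $d\ge1$, and let one step of a walk be marked. By deleting closed
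subwalks we can obtain a walk that has the same endpoints and the same
length modulo $d$, contains the marked step, and visits each state at most
$d+1$ times.
\end{lemma}

\begin{proof}
If a state is visited $d+2$ times, then $d$ of the closed subwalks between
successive visits avoid the marked step. Some nonempty subfamily of these
has total length divisible by $d$. Delete it and repeat.
\end{proof}

\section{Likelihood ratio for the case of one path}
\label{sec:one}

Here $N=1$. Let $\nu(\omega)=\#\{t:s_t=s_T\}$, and let $\hat q_\omega\in H_0$
be a maximum likelihood estimate from $\omega$. It starts at $s_1$ and uses
the observed transition frequencies.

\begin{theorem}\label{thm:one}
For every $T$ and every path $\omega$,
\[
\Lambda(\omega)\asymp T/\nu(\omega).
\]
Moreover, every $p\in\bar H_0$ satisfies
\begin{equation}\label{eq:mixture}
p(\omega)\le\frac{CT}{\nu(\omega)}\sum_{\omega'}p(\omega')\,
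\hat q_{\omega'}(\omega).
\end{equation}
\end{theorem}

\begin{proof}
Let $\omega$ run from $a$ to $b$ and visit the set of states $V$. Close it
up through a new state $0$ by adding the steps $b0$ and $0a$. Its transition
counts $x=(x_{ij})$, which we call its type, then form a circulation. Let
$E$ be the support of $x$ and put $x_i=\sum_jx_{ij}$, so that
$x_b=\nu(\omega)$. Let $K=(x_{ij}/x_i)_{i,j\in V}$. For types with support
$E$ put
\[
F(x,x')=\prod_{ij\in E}(x'_{ij}/x'_i)^{x_{ij}},\qquad F=F(x,x).
\]
The estimate $\hat q_\omega$ differs from $K$ only in having the denominator
$x_b-1$ in row $b$. Therefore
\begin{equation}\label{eq:mle}
K(\omega)=x_bF\le\hat q_\omega(\omega)\le e\,x_bF .
\end{equation}

\noindent\textbf{Lower bound.}
Run the chain $K$ from $a$, killing it at $b$ with probability $1/x_b$.
If it visits exactly $T$ states, counted with repetition, then it visits
some $u$ at least $T/S$ times. Given that $u$ is hit, the number of visits
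to $u$ is geometric. It is independent of the initial piece, the sequence
of returning excursions from $u$, and the final piece. Given these pieces,
at most one number $k$ of visits produces the lifetime $T$, and a geometric
variable equals $k$ with probability at most $1/k$. Summing over $u$ gives
$K^n(a,b)/x_b\le S^2/T$. The bridge of $K$ thus gives $\omega$ probability
at least $TF/S^2$, and $\Lambda\ge T/(eS^2x_b)$ by \eqref{eq:mle}.

\medskip\noindent\textbf{Upper bound.}
We show that $p$ must also give mass to many types near $x$.
By Whittle's formula \cite{W}, equivalently the BEST theorem, the number of
paths of type $x$ is
\[
W(x)=\tau(x)\frac{\prod_{i\in V}(x_i-1)!}{\prod_{ij\in E}x_{ij}!},
\qquad \tau(x)=\det(I-K)\prod_{i\in V}x_i .
\]
By the matrix-tree theorem, $\tau(x)$ is the sum of $\prod x_{ij}$ over the
spanning trees directed towards $0$. Stirling's formula gives
\begin{equation}\label{eq:whittle}
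W(x)\asymp\frac{A(x)}{F(x,x)},\qquad
A(x)=\tau(x)\prod_{i\in V}x_i^{-1/2}\prod_{ij\in E}x_{ij}^{-1/2}.
\end{equation}

For $z\in\mathbb R^E$ define
\[
z_i=\sum_jz_{ij},\qquad r_i=z_i/x_i,\qquad \xi_{ij}=z_{ij}-r_ix_{ij},
\]
and let $\partial_0=z_0$ and $\partial_j=z_j-\sum_iz_{ij}$ for $j\in V$.
Obtain $E'$ from $E$ by removing one most frequent edge out of each state,
including $0$. For a small $\delta=\delta(S)$ consider the parallelepiped
\[
\Pi=\{z:\ |\xi_{ij}|\le\delta\sqrt{x_{ij}}\ \ (ij\in E'),\quad
|\partial_j|\le\tfrac13\ \ (j\in V\cup\{0\})\}.
\]
The map $z\mapsto((\xi_{ij})_{E'},(z_i))$ has determinant $\pm1$. For fixed
$\xi$, the map $(z_i)\mapsto(\partial_j)$ has determinant $\det(I-K)$.
The edge removed at $i$ has count $\asymp x_i$. Hence
$\operatorname{vol}\Pi\asymp1/A(x)$.

An integer point $z$ of $2\Pi$ has all $\partial_j=0$, so it is a
circulation with $z_0=0$. Since $\sum_j\xi_{ij}=0$, it also has
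$\chi^2:=\sum_E\xi_{ij}^2/x_{ij}\le C\delta^2$. As $x$ and $z$ are
circulations,
\[
0=\sum_Ez_{ij}(r_i-r_j)
=\tfrac12\sum_Ex_{ij}(r_i-r_j)^2+\sum_E\xi_{ij}(r_i-r_j).
\]
The Cauchy--Schwarz inequality yields $\sum_Ex_{ij}(r_i-r_j)^2\le4\chi^2$.
Now $E$ is connected, $x_{ij}\ge1$ on $E$, and $r_0=0$. So
$|r_i|\le2S\chi$ and $|z_{ij}|\le(2S+1)\chi x_{ij}$. Fix $\delta$ so that
$(2S+1)\chi\le1/2$.

Let $Z=-Z$ be the set of integer points of $2\Pi$ with $\sum_Ez_{ij}=0$.
By Blichfeldt's averaging argument, some translate of $\Pi$ contains at
least $\operatorname{vol}\Pi$ integer points. Their differences lie in
$2\Pi$, so their coordinate sums differ by at most $T/2$ and take at most
$T$ values. Take the points with the most frequent value, and subtract one
of them from all of them. This shows
\begin{equation}\label{eq:count}
|Z|\ge\frac{c}{TA(x)}.
\end{equation}

For $z\in Z$, the vector $x'=x+z$ is the type of a path with $T$ states
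from $a$ to $b$, and $A(x')\asymp A(x)$. We have
$x'_{ij}/x'_i-x_{ij}/x_i=\xi_{ij}/x'_i$. Bounding the divergence between
corresponding rows by the chi-square distance gives
\begin{equation}\label{eq:near}
\log\frac{F(x',x')}{F(x',x)}\le2\chi^2,\qquad
\log\frac{F(x,x)}{F(x,x')}\le4\chi^2 .
\end{equation}
Since $F(x+z,x)F(x-z,x)=F^2$, it follows from \eqref{eq:whittle} that
$W(x+z)W(x-z)\ge c\,(A(x)/F)^2$.

A THMC $p$ gives a common probability $p_{x'}$ to the paths of type $x'$,
and $p_{x+z}\,p_{x-z}=p(\omega)^2$. Pair $z$ with $-z$ and use the
arithmetic-geometric mean inequality and \eqref{eq:count}:
\begin{equation}\label{eq:mass}
1\ge\sum_{z\in Z}W(x+z)\,p_{x+z}\ge\frac{c\,p(\omega)}{TF}.
\end{equation}
With \eqref{eq:mle} this gives $\Lambda\le CT/x_b$. Finally, if $\omega'$
has type $x'=x+z$, then
$\hat q_{\omega'}(\omega)\ge x'_bF(x,x')\ge c\,x_bF$ by \eqref{eq:near}.
So the second inequality in \eqref{eq:mass} implies \eqref{eq:mixture}.
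\end{proof}

\section{Maximum divergence for the case of many paths}
\label{sec:many}

By \eqref{eq:mixture}, every THMC is within divergence $\log T+C$ of a
mixture of homogeneous chains. We now find the cost of using a single
chain. Put
\[
g_k(T)=k\log T-(k-1)\log\log T,
\]
\[
\kappa_S=\Big\lfloor\frac{(S+1)^2}{4}\Big\rfloor,\qquad
\lambda_S=\max\Big\{2S-2,\
\Big\lfloor\frac S4\Big\rfloor\Big(\Big\lfloor\frac S4\Big\rfloor+2\Big)\Big\}.
\]
Note that $\lambda_S\ge S^2/16$, and that $\lambda_S=\kappa_S=2S-2$ for
$S\le4$.

\begin{theorem}\label{thm:many}
For all $S\ge2$ and $T\ge3$,
\[
g_{\lambda_S}(T)-C\le\Delta(S,T)\le g_{\kappa_S}(T)+C .
\]
In particular $\Delta(S,T)=g_{2S-2}(T)+O(1)$ for $S\le4$. For every $S$,
the supremum of $D(p\|H_0)$ over persistent THMCs is $g_{2S-2}(T)+O(1)$.
\end{theorem}

The theorem follows from the next two propositions. By adjusting $C$, we
may assume in both that $T$ exceeds a constant depending on $S$. The upper
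bound holds path by path.

\begin{proposition}\label{prop:upper}
Let $p\in\bar H_0$. Put $\kappa=2S-2$ if $p$ is persistent and
$\kappa=\kappa_S$ otherwise. There is a $q\in H_0$ such that
\[
p(\omega)\le\frac{C\,T^\kappa}{(\log T)^{\kappa-1}}\,q(\omega)
\qquad\text{for all }\omega .
\]
\end{proposition}

\begin{proof}
Since $H_0$ is compact, we may assume that $\beta$ is positive, and that it
satisfies \eqref{eq:persistent} in the persistent case. Apply Lemma
\ref{lem:scale} with $\varepsilon=1/n$, and put $L=(\log n)/(4S)\ge1$.
Let $q$ have the uniform initial distribution and the transition matrix
\[
Q_{ij}=\frac{R_{ij}+\varepsilon_i}{1+S\varepsilon_i},\qquad
\varepsilon_i=\begin{cases}\varepsilon&\text{if }\alpha_i=\max_k\alpha_k,\\
L\varepsilon&\text{otherwise.}\end{cases}
\]

Fix a path $\omega$ from $a$ to $b$, and let $v$ be a state on $\omega$ with
the largest $\alpha_v$. Multiplying $\beta$ and $\alpha$ by a constant
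changes neither $p$ nor $q$, so we assume $\alpha_v=1$. The matrix
$B_{ij}=\alpha_iP_{ij}$ has the same bridges as $\beta$. Hence
\begin{equation}\label{eq:bridge}
p(\omega)\le B(\omega)/B^n(a,b),
\end{equation}
and the task is to bound $B^n(a,b)$ from below.

Let $\Gamma$, of length $d$, be the cycle that Lemma \ref{lem:return} gives
for $R$ and $v$. In the persistent case
$\prod_{u\in\Gamma}P_{uu}\ge P(\Gamma)\ge c$ and $P_{uu}\le2$. So
$R_{uu}\ge c$ for $u\in\Gamma$, and then $R^k(u,u)\ge c$ for all $k$. In that
case we replace $\Gamma$ by the loop at one of its states, so that $d=1$.
In both cases
\[
(d+1)(S-d)\le\kappa .
\]
By Lemma \ref{lem:scale}(ii), $\alpha$ is constant on $\Gamma$, and
$\alpha_i\ge1$ at every state that $R$ can reach from $v$. Define
\[
U_{ij}=\min(\alpha_i,1)R_{ij},\qquad
M_{ij}=\min(\alpha_i,1)\min(P_{ij},\varepsilon),\qquad
y_{ij}=M_{ij}/\varepsilon\le1 .
\]
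Then $B\ge U+M$ entrywise, and $U^{dk}(u,u)\ge c$ for $u\in\Gamma$ and
$k\ge0$. On each step $ij$ of $\omega$ we have $\alpha_i\le1$, and so
\begin{equation}\label{eq:step}
B_{ij}=y_{ij}(R_{ij}+\varepsilon)\le(1+S\varepsilon_i)\,y_{ij}Q_{ij}.
\end{equation}

Call a walk $\sigma$ from $a$ to $b$ a \emph{skeleton} if it meets $\Gamma$,
its length $\ell$ is congruent to $n$ modulo $d$, and it visits each state
at most $d+1$ times. Let it make $r\ge1$ visits to $\Gamma$ and $m$ other
visits. Then $\ell=r+m-1$ and $m\le\kappa$. Expanding $(U+M)^n$ gives
\begin{equation}\label{eq:spread}
B^n(a,b)\ge\sum_{k_0+\dots+k_\ell=n-\ell}
(U^{k_0}MU^{k_1}\cdots MU^{k_\ell})(a,b)\ge c\,n^{r-1}M(\sigma).
\end{equation}
For the second inequality, let the factors $M$ follow $\sigma$. Keep the
terms in which $k_t$ is a multiple of $d$ at the visits to $\Gamma$ and is
zero at the other visits. There are at least $cn^{r-1}$ of them.

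Let $G=\{i:\alpha_i(1+SL\varepsilon)\ge1\}$. This set contains $v$ and
$\Gamma$, and $R$ cannot leave it. We distinguish two cases.

\medskip\noindent\textbf{Case 1.} $G=\Gamma$.

Here $v\in\Gamma$, so $\alpha_i=1$ and $\varepsilon_i=\varepsilon$ on
$\Gamma$, while $\varepsilon_i=L\varepsilon$ elsewhere. In the rows
$i\notin\Gamma$ we redefine
\[
U_{ij}=0,\qquad M_{ij}=B_{ij},\qquad y_{ij}=B_{ij}/Q_{ij}.
\]
In these rows $y_{ij}\le\alpha_i(1+SL\varepsilon)\le1$ and
$M_{ij}\ge y_{ij}L\varepsilon/2$. Inequality \eqref{eq:spread} remains valid,
because $R$ cannot leave $\Gamma$. Using \eqref{eq:step} in the rows of
$\Gamma$, we get $B(\omega)\le e^Sy(\omega)Q(\omega)$.

Mark a step of $\omega$ incident to $v$. Lemma \ref{lem:delete} gives a
skeleton $\sigma$ with $y(\sigma)\ge y(\omega)$. At least $m-1$ of its steps
start outside $\Gamma$. By \eqref{eq:spread},
\[
B^n(a,b)\ge c\,n^{-m}L^{m-1}y(\omega)\ge c\,n^{-\kappa}L^{\kappa-1}y(\omega).
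\]
The assertion now follows from \eqref{eq:bridge}.

\medskip\noindent\textbf{Case 2.} $G\ne\Gamma$.

By \eqref{eq:step}, $B(\omega)\le e^{SL}y(\omega)Q(\omega)$, and
$e^{SL}=n^{1/4}$. It is therefore enough to prove
\begin{equation}\label{eq:goal}
B^n(a,b)\ge c\,n^{1/2-\kappa}y(\omega).
\end{equation}
There is a closed walk through $v$ that meets $\Gamma$ and has $y_{ij}=1$ on
every step. Indeed, go from $v$ to $\Gamma$ along positive entries of $R$,
and undo each step by the rest of its cycle from Lemma \ref{lem:scale}(ii).
Insert $d$ copies of this walk into $\omega$, mark a step incident to
$\Gamma$, and apply Lemma \ref{lem:delete}. We obtain a skeleton $\sigma$
with $y(\sigma)\ge y(\omega)$, and \eqref{eq:spread} gives
$B^n(a,b)\ge cn^{-m}y(\omega)$. This proves \eqref{eq:goal} unless
$m=\kappa$. If $m=\kappa$, then $\sigma$ visits every state outside $\Gamma$,
and we gain a factor $c\sqrt n$ in one of two ways.

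Suppose first that $R_{iu}\ge n^{-1/2}$ for some $i\in G\setminus\Gamma$ and
$u\in\Gamma$. By Lemma \ref{lem:scale}(ii), $iu$ lies on a simple cycle whose
entries of $y$ are all at least $1/2$. Insert $d$ copies of this cycle into
$\sigma$ at $i$, mark a step $iu$, and apply Lemma \ref{lem:delete}. The new
skeleton $\sigma'$ has $y(\sigma')\ge c\,y(\omega)$. In the expansion for
$\sigma'$, take the marked step from $U$ rather than $M$. The resulting terms
of $(U+M)^n$ have one factor $M$ fewer and are still distinct. Since
$U_{iu}\ge n^{-1/2}/2=\varepsilon\sqrt n/2$, we get \eqref{eq:goal}.

Otherwise the restriction of $R$ to $G\setminus\Gamma$ has row sums at least
$1-S/\sqrt n$. Normalize its rows to get a stochastic matrix $R'$. Then
$U\ge(1-C/\sqrt n)R'$ on $G\setminus\Gamma$. Lemma \ref{lem:return} for $R'$
gives $w\in G\setminus\Gamma$ and $d'\le S$ such that $U^k(w,w)\ge c$ for all
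multiples $k\le\sqrt n$ of $d'$. At one visit of $\sigma$ to $w$, let $k_t$ in
\eqref{eq:spread} be any multiple of $dd'$ up to $\sqrt n$. This multiplies
the number of terms by at least $c\sqrt n$, and again gives \eqref{eq:goal}.
\end{proof}

For the lower bound we exhibit THMCs that describe a population of movers
and stayers, to borrow the terms of \cite{BKM}. The stayers force any fitted
chain to make certain transitions rare, and the movers use these transitions
many times.

\begin{proposition}\label{prop:lower}
There is a persistent THMC $p$ with $D(p\|H_0)\ge g_{2S-2}(T)-C$.
If $2\le J\le S/4$, there is a THMC $p$ with $D(p\|H_0)\ge g_{J(J+2)}(T)-C$.
\end{proposition}

\begin{proof}
We use two graphs. Both have states $\sX_1,\dots,\sX_J$ and a cycle
$\Gamma=\sU_0\cdots\sU_{d-1}\sU_0$. The edges $\sX_i\sX_{i+1}$ and the entry
edge $\sX_J\sU_0$ are called \emph{slow}. There is one exit edge $\sU_r\sX_1$,
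where $r+1\equiv T-m\pmod d$. The remaining data are as follows.
\begin{enumerate}
\item[(I)] $J=S-1$, $d=1$ and $m=2J$. The \emph{free} edges are loops at
all the $\sX_i$.
\item[(II)] $d=J+1$ and $m=J(J+2)$. There is one more slow edge,
$\sX_J\sX_1$. There are further states $\sY_0,\dots,\sY_{J-1}$ and
$\sZ_2,\dots,\sZ_J$, making $4J$ in all. The free edges are those of the
$J$ cycles
\[
\Gamma_i=\sY_0\cdots\sY_{i-1}\sX_i\sZ_{i+1}\cdots\sZ_J\sY_0,
\]
each of which has length $d$.
\end{enumerate}
For $J=3$, the free edges of (II) are the solid arrows below, with $\sY_0$
drawn twice. The slow edges $\sX_i\sX_{i+1}$ are dotted.
\begin{center}
\begin{tikzpicture}[xscale=1.8,yscale=1.1]
\foreach \i in {0,1,2} \node (Y\i) at (\i,1) {$\sY_{\i}$};
\foreach \i in {1,2,3} \node (X\i) at (\i,0) {$\sX_{\i}$};
\foreach \i in {2,3} \node (Z\i) at (\i,-1) {$\sZ_{\i}$};
\node (Z4) at (4,-1) {$\sY_0$};
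\foreach \s/\t in {Y0/Y1,Y1/Y2,Y0/X1,Y1/X2,Y2/X3,X1/Z2,X2/Z3,X3/Z4,Z2/Z3,Z3/Z4}
  \draw[->] (\s)--(\t);
\draw[->,thick,dotted] (X1)--(X2);
\draw[->,thick,dotted] (X2)--(X3);
\end{tikzpicture}
\end{center}

Consider paths with $T$ states from $\sX_1$ to $\sX_J$. We claim that a path
entering $\Gamma$ exactly once makes at least $m$ visits outside $\Gamma$.
Equality holds for exactly $d$ paths, the \emph{movers}, which consist of
$d+1$ copies of $\sX_1\cdots\sX_J$ and one sojourn in $\Gamma$.

For (I) this is clear. For (II), remove the sojourn in $\Gamma$ and cut the
rest at the steps $\sX_J\sX_1$. This leaves $k\ge2$ walks from $\sX_1$ to
$\sX_J$, in which every step raises the subscript by one modulo $d$. The
number of states in each is thus congruent to $J$ modulo $d$. So it is at
least $J$, with equality only for $\sX_1\cdots\sX_J$. The choice of $r$
forces $kJ\equiv(d+1)J\pmod d$. As $J$ and $d$ are coprime, $k\ge d+1$, and
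the claim follows.

The \emph{stayers} are the paths with the fewest slow steps among those that
avoid $\Gamma$. They exist and have $O(1)$ slow steps. In (II), for instance,
take $\sX_1\sZ_2\cdots\sZ_J\sY_0\cdots\sY_{J-1}\sX_J$, append fewer than $d$
copies of $\sX_1\cdots\sX_J$ to correct the length modulo $d$, and insert
copies of $\Gamma_1$. Let $p_{\rm mov}$ and $p_{\rm stay}$ be the uniform
distributions on the movers and on the stayers, and put
\[
p=(1-\zeta)p_{\rm mov}+\zeta p_{\rm stay},\qquad \zeta=1/\log T .
\]

We check that $p\in\bar H_0$. Give weight $1$ to the free edges, $\theta$ to
the edges of $\Gamma$ and the exit edge, $w\theta^{m-T}$ to the entry edge,
and $\eta$ to the other slow edges. All other weights are zero. Take the
bridge from $\sX_1$ to $\sX_J$ and let $\theta\to\infty$. If $T>2m$, only the
movers and the paths avoiding $\Gamma$ survive. The movers have equal weights,
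and $w=w(\eta)$ can be chosen to give them total mass $1-\zeta$. Letting
$\eta\to0$ gives $p$. In (I) the diagonal weights are positive, and for large
$\theta$ the inequality \eqref{eq:persistent} is strict on all cycles other
than loops. It survives a small positive perturbation of the zero weights,
so $p$ is persistent.

Now let $q\in H_0$ have transition matrix $Q$, and let $\delta$ be the
largest entry of $Q$ on a slow edge. We may assume $\delta>0$, since otherwise
$D(p\|q)=\infty$. A mover has $m-1$ slow steps. It also leaves $\sU_r$ some
number $k\ge(T-m)/d$ of times, exactly once by the exit edge. Since
$s(1-s)^{k-1}\le1/k$ on $[0,1]$,
\begin{equation}\label{eq:mov}
D(p_{\rm mov}\|q)\ge(m-1)\log(1/\delta)+\log T-C .
\end{equation}
We next show that
\begin{equation}\label{eq:stay}
D(p_{\rm stay}\|q)\ge cT\delta-C\log T .
\end{equation}
Let $\delta$ be attained on an edge out of $\sX_i$. In (I) there are at most
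$T^J$ stayers. On average they use the loop at $\sX_i$ exactly $T/J-1$ times,
and this loop has probability at most $1-\delta$. This gives \eqref{eq:stay}.

In (II), cut a stayer at its visits to $\sY_0$. The first piece, the last
piece and the pieces containing a slow step are bounded in number and in
length. So there are at most $T^C$ possibilities for them and their
positions. Given these, the other pieces are independent and uniform on
$\{\Gamma_1,\dots,\Gamma_J\}$, and there are at least $T/d-C$ of them.
Put $\rho_k=JQ(\Gamma_k)$. Starting from $\sY_0$, following one of the
$\Gamma_k$ and following $\Gamma_i$ as far as $\sX_i$ before taking the slow
edge are mutually exclusive events. Thus $\sum_k\rho_k+\delta\rho_i\le J$,
and the arithmetic-geometric mean inequality gives
$(1+\delta)\prod_k\rho_k\le1$. Consequently
\[
D(p_{\rm stay}\|q)\ge\Big(\frac Td-C\Big)\frac1J\sum_k\log\frac1{\rho_k}-C\log T
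\ge cT\log(1+\delta)-C\log T,
\]
which proves \eqref{eq:stay}.

Finally, $D(p\|q)\ge(1-\zeta)D(p_{\rm mov}\|q)+\zeta D(p_{\rm stay}\|q)-\log2$.
Write $\delta=s(\log T)/T$. Then \eqref{eq:mov} and \eqref{eq:stay} give
\[
D(p\|q)\ge(1-\zeta)\{g_m(T)-(m-1)\log s\}+cs-C\ge g_m(T)-C
\]
for all $s>0$.
\end{proof}

\section{A numerical example}
\label{sec:example}

Construction (I) can be evaluated by hand when $S=2$. Take $T=101$, and
suppose that the data are four copies of the mover $12\cdots21$ and one
stayer $11\cdots1$. The empirical distribution lies in $\bar H_0$, since the
argument above allows any mixing proportion. So the THMC model fits
perfectly. Any table with the same sufficient statistic can contain only
these two paths, and must equal the observed table. The conditional test of
\cite{TH} therefore has $p$-value one.

The counts of the transitions $11,12,22,21$ are $100,4,392,4$. With
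$\phi(a,b)=(a+b)\log(a+b)-a\log a-b\log b$, we obtain
\[
\log\Lambda=\phi(100,4)+\phi(392,4)-\phi(1,4)\approx16.95+22.36-2.50=36.81 .
\]
This is $7.36$ per path, to be compared with $g_2(101)\approx7.70$.
Without the stayer the first step of a mover costs nothing, and the value
falls to $\phi(98,1)\approx5.59$ per path.

\section{Discussion and an open problem for the general case}
\label{sec:discussion}

A non-homogeneous Markov chain can be at a divergence of order $T$ from
$H_0$. Theorem \ref{thm:many} shows that passing to the envelope hides at
most $O(\log T)$ of it, whatever the birth rates are and however slowly the
chain mixes. The bound is per path, so for large $N$ a separate test of $H_0$
against $\bar H_0$ can still be decisive. Our constants $C$ are large and are
not meant for calibrating such a test.

The number of extra parameters gives the right coefficient for persistent
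chains, where each of the $S-1$ parameters is worth $2\log T$ to first order.
It does not do so in general: already $\lambda_{24}=48$ exceeds
$2\cdot24-2$. The excess in construction (II) comes from periodicity. A mover
has to repeat its rare transitions until its length falls in the right
residue class.

We have not determined the coefficient of $\log T$ for unrestricted chains
with $S\ge5$. For $S=5$ it lies between $8$ and $9$, and for every $S$ our two
bounds are within a factor of four. Since residues of $T$ enter the problem,
we also do not know whether $\Delta(S,T)/\log T$ converges for every $S$.

\end{document}
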